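# Exact Order of Approximation by Iterated Half-Hyperbolic Tangent Multivariate Neural Network (MNN) Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iterates $S_n^r$ of the complex-valued normalized MNN operators activated by the parameterized half-hyperbolic tangent. On a cube of $\mathbb R^N$, we determine their worst-case error for every modulus of continuity and every $\ell_p$ metric, up to absolute constants, simultaneously in $n$, $r$, $N$, $p$ and the activation parameters $q,\beta$. We also show that iteration never improves the order of approximation of any function. Finally, we prove converse inequalities that use a single value of $n$ and have the optimal order in $n$ and $r$.

**Keywords:** neural network operators; half-hyperbolic tangent; iterated approximation; modulus of continuity; strong converse inequality; Markov chain

**MSC:** 41A17; 41A25; 41A27; 41A30; 41A36

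## 1. Introduction

Networks with one sigmoidal hidden layer are dense among the continuous functions on a box [1]. Neural network operators make this constructive by taking samples of the target function as coefficients. Anastassiou obtained rates for multivariate operators of this kind [2] and for their iterates [3], and introduced the deformed density used below [4].

Karateke [5] studied the corresponding complex-valued operators $S_n$. For $f\in C^2$ and $0<\lambda<1$, Theorems 7–9 of [5] give second-order expansions, and a bound for $\|S_n^rf-f\|$ whose leading term has the order

$$r\,\nabla(q)^N\,n^{-\lambda}\sum_{i=1}^N\|\partial_if\|,\qquad \nabla(q)>2. \tag{1}$$

More is known for symmetric activations, which here means $q=1$. Costarelli and Spigler [6] treated Lipschitz classes, and Coroianu, Costarelli and Kadak [7] gave estimates by $\omega(f,1/n)$. Thus the order $1/n$ for $r=1$ in a fixed dimension is not new. Voronovskaja formulae appear in [8]. Coroianu and Costarelli [9] characterized Lipschitz classes by the decay of the sequence of errors. Converse estimates by a single error are the strong converse inequalities of type A of Ditzian and Ivanov [10]; for other sampling operators, see [11]. The probabilistic study of iterates goes back at least to Karlin and Ziegler [12]. Recently, Acu and Raşa [13] used a Markov chain to find the limit, as $r\to\infty$ with $n$ fixed, of univariate network operators with even, compactly supported kernels.

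We replace (1) by the exact order in all parameters. Consider a cube of side $\ell$ and the functions with modulus of continuity at most $\omega$ in the $\ell_p$ metric. Theorem 1 shows that the worst-case error of $S_n^r$ is, up to absolute constants,

$$\omega\left(N^{1/p}\min\left\{\ell,\ \frac{rd+(1+1/\beta)\sqrt{r\min\{r,L\}}+L/\beta}{n}\right\}\right),$$

where

$$L=\min\{p,\ln(eN)\},\qquad d=\frac{|\ln q|}{\beta}+\min\{1,|\ln q|\}. \tag{2}$$

For $r=1$, $p=\infty$ and fixed $q,\beta$, this is $\omega(\min\{\ell,\ln(eN)/n\})$. The exponential factor in (1) disappears, and the remaining logarithm cannot be removed. Theorem 2 sharpens the estimates of [5] for smooth functions in the same way.

Two further theorems concern individual functions. It is suggested in [5] that the iterates may converge faster than $S_n$; Theorem 3 rules this out. Theorem 4 finds the order of the best constant in the bound of $\omega(f,1/n)$ by $\|S_n^rf-f\|$. In particular, $\|S_nf-f\|$ is equivalent to $\omega(f,1/n)$, uniformly in $f$ and large $n$, exactly when $N=1$ and $q\ne1$.

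Section 2 describes the density function. Section 3 introduces the operators and analyzes the associated chain. Section 4 contains the main theorems, and Section 5 discusses their scope.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, and $c_*,C_*$ denote positive constants depending only on $q$, $\beta$ and the box. We write $\|\cdot\|$ for the supremum norm and its operator norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\|Y\|_s=(\mathbb E|Y|^s)^{1/s}$.

For $q,\beta>0$, the activation and density functions are

$$\psi_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\qquad D_q(x)=\frac{\psi_q(x+1)-\psi_q(x-1)}4=\frac{\sinh\beta}{2(\cosh(\beta x-\ln q)+\cosh\beta)}.$$

Since $D_{1/q}(x)=D_q(-x)$, reflecting the box exchanges $q$ and $1/q$. **In the auxiliary results and all proofs we therefore assume $q\le1$.** Put

$$w=D_1,\qquad m=|\ln q|/\beta,\qquad \sigma=1+1/\beta .$$

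Then $D_q(y-k)=w(k-y-m)$ and $d=m+\min\{1,\beta m\}$. The function $w$ is even and $|(\ln w)'|\le\beta$. It is strictly log-concave, because

$$(\ln w)''(x)=-\beta^2\,\frac{1+\cosh\beta\cosh\beta x}{(\cosh\beta x+\cosh\beta)^2}.$$

Let $Z$ have the distribution function $1/(1+e^{-t})$, and let $\eta$ be independent of $Z$ and uniform on $\{0,1\}$. Define

$$\xi=\lfloor m+Z/\beta\rfloor+\eta,\qquad \xi^0=\lfloor Z/\beta\rfloor+\eta,\qquad v=\mathbb E\xi .$$

**Lemma 1.**

(i) *$\mathbb P(\xi=j)=w(j-m)$, and $\sum_{j\in\mathbb Z}w(j-z)=1$ for all real $z$. In particular, $\xi^0$ is symmetric.*

(ii) *$v\ge d/9$.*

(iii) *$|\xi^0|\le1+|Z|/\beta$, $\ \mathbb E|\xi^0|\ge c\sigma$, and $\|\xi^0\|_s\ge cs/\beta$ for $s\ge1$.*

**Proof.** (i) For any real $m$, both $\mathbb P(\xi=j)$ and $w(j-m)$ equal $\frac12\mathbb P(j-1\le m+Z/\beta<j+1)$.

(ii) Let $\tilde m=\min\{1,\beta m\}$ and let $g$ be the density of $Z/\beta$. Then

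$$v=\mathbb E(\xi-\xi^0)=\sum_j\mathbb P(j-m\le Z/\beta<j)=\int_0^m\sum_jg(j-t)\,dt .$$

The term $j=0$ gives $v\ge\frac12\tanh(\beta m/2)\ge\tilde m/5$. Since $g$ is unimodal, $\sum_jg(j-t)\ge1-\max g=1-\beta/4$. Also $v\ge m-\frac12$ by the definition of $\xi$. Hence $v\ge m-\tilde m/2$, and $d\le v+\frac32\tilde m\le9v$.

(iii) The first bound is clear. The others follow from Jensen's inequality, from $\mathbb P(|Z|>s)\ge e^{-s}$, and from

$$\mathbb E(|\xi^0|\mid Z)=\lfloor|Z|/\beta\rfloor+\tfrac12\ge\tfrac14(1+|Z|/\beta).\qquad\square$$

We use two standard moment estimates [14,15]. For independent fair signs $\varepsilon_t$, independent copies $Z_t$ of $Z$, and $s\ge1$,

$$c\sqrt{r\min\{r,s\}}\le\Big\|\sum_{t=0}^{r-1}\varepsilon_t\Big\|_s\le C\sqrt{r\min\{r,s\}},\qquad \Big\|\sum_{t=0}^{r-1}Z_t\Big\|_s\le C(\sqrt{rs}+s). \tag{3}$$

Finally, put

$$H(r,s)=rd+\sigma\sqrt{r\min\{r,s\}}+s/\beta,\qquad r\in\mathbb N,\ s\ge1 .$$

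Then $H\ge1$, $H(r+1,s)\le2H(r,s)$, and $H(r,ts)\le tH(r,s)$ for $t\ge1$.

## 3. $\mathbb C$-Valued Normalized MNN Operators and Their Markov Chains

Let $\Omega=\prod_{i=1}^N[a_i,b_i]$ have shortest side $\ell_-$ and longest side $\ell_+$. We always assume $n\ell_-\ge1$, so that the sets $I_i=\mathbb Z\cap[na_i,nb_i]$ are nonempty. The elements of $\mathbf I=\prod_iI_i$ are called nodes.

**Definition 1** ([5]). For $f\in C(\Omega,\mathbb C)$ and $x\in\Omega$,

$$S_n(f,x)=\sum_{k\in\mathbf I}f\Big(\frac kn\Big)\prod_{i=1}^NP_i(nx_i,k_i),\qquad P_i(y,k)=\frac{D_q(y-k)}{\sum_{j\in I_i}D_q(y-j)} .$$

On the vector of samples $u(k)=f(k/n)$, the operator acts as the stochastic matrix $\mathbf P=P_1\otimes\dots\otimes P_N$.

**Definition 2.** For $1\le p\le\infty$, let

$$\omega(f,\delta)_p=\sup\{|f(x)-f(x')|:\ x,x'\in\Omega,\ |x-x'|_p\le\delta\}.$$

We omit the subscript when $p=\infty$. By convexity of $\Omega$,

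$$\omega(f,t)_p\le(1+t/\delta)\,\omega(f,\delta)_p. \tag{4}$$

When discussing one coordinate, we drop the index $i$ and write $I=\{A,\dots,B\}$ and $M=B-A$. For real $z$, let $\nu_z$ be the probability on $I$ proportional to $w(\cdot-z)$. Let $F_z$ be its distribution function and $G(z,\cdot)$ its quantile function. The next lemma uses the monotone likelihood ratio argument of [16].

**Lemma 2.**

(i) *If $z\le z'\le z+j$ with $j$ an integer, then $0\le G(z',\cdot)-G(z,\cdot)\le j$.*

(ii) *For integers $k$ and $A\le j<B$,*

$$F_{k+m}(j)-F_{k+1+m}(j)\ge\gamma(j-k),\qquad \gamma(i):=w(i-m)^2-w(i-1-m)w(i+1-m)>0 .$$

**Proof.** For $z\le z'$,

$$F_z(j)-F_{z'}(j)=\sum_{i\le j<i'}\big[\nu_z(i)\nu_{z'}(i')-\nu_{z'}(i)\nu_z(i')\big],$$

and every bracket is nonnegative by log-concavity. So $G$ is nondecreasing in $z$. Keeping only $(i,i')=(j,j+1)$ proves (ii), because the normalizing sums are at most $1$.

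Next, $G(z+1,\cdot)-1$ is the quantile function of the law proportional to $w(\cdot-z)$ on $\{A-1,\dots,B-1\}$. This law arises from $\nu_z$ by adding an atom at the bottom, deleting the top atom and renormalizing, so it is stochastically smaller than $\nu_z$. Thus $G(z+1,\cdot)\le G(z,\cdot)+1$, which completes (i). $\square$

With independent uniform variables $U_t$, define

$$X_0=y\in[na,nb],\qquad X_{t+1}=G(X_t+m,U_t).$$

This chain has the kernel $P$. Running the coordinates independently from $\mathbf X_0=nx$ gives

$$S_n^r(f,x)=\mathbb Ef(\mathbf X_r/n). \tag{5}$$

By Lemma 2(i), chains driven by the same $U_t$ keep their order. If they start within distance $1$, they stay within distance $1$.

**Proposition 1.** *For all $y\in[na,nb]$, $r\in\mathbb N$ and $s\ge1$,*

$$\Big\|\max_{t\le r}|X_t-y|\Big\|_s\le CH(r,s).$$

*The same bound holds for $\max_{t\le r}|W_t|$, where $W_t=\xi_0+\dots+\xi_{t-1}$ is a sum of independent copies of $\xi$.*

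**Proof.** By the preceding observation and the properties of $H$, we may assume that $y\in I$ and that $s$ is an even integer.

*Step 1: $m=0$.* We realize the chain in another way. Given $X_t=k$, draw the jump length $J_t$ from its conditional law, and draw an independent fair sign $\varepsilon_t$. If both points $k\pm J_t$ lie in $I$, jump away from $y$ when $\varepsilon_t=1$ and in the opposite direction otherwise. At $k=y$, "away" means to the right. If only one of the two points lies in $I$, jump there. Since $w$ is even, this gives the correct law.

For $R_t=|X_t-y|$ we claim that

$$R_{t+1}\le\max\{R_t+\varepsilon_tJ_t,\ 2J_t\}. \tag{6}$$

An unforced jump gives $R_{t+1}=|R_t+\varepsilon_tJ_t|$, and a jump forced towards $y$ gives $R_{t+1}=|R_t-J_t|$. If the jump is forced away from $y$, the opposite jump would pass $y$ and leave $I$. Then $J_t>R_t$ and $R_{t+1}<2J_t$. This proves (6).

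Consider the martingale $Y_t=\sum_{i<t}\varepsilon_iJ_i$ and let $Y^*=\max_{t\le r}|Y_t|$. Iterating (6) and using $J_i\le2Y^*$, we get

$$R_t\le\max\Big\{Y_t,\ \max_{i<t}(2J_i+Y_t-Y_{i+1})\Big\}\le6Y^*,\qquad t\le r .$$

The conditional law of $J_t$ is the law of $|\xi^0|$ reweighted by the nonincreasing function $j\mapsto\mathbf 1_I(k+j)+\mathbf 1_I(k-j)$. It is therefore stochastically dominated by $|\xi^0|$, and hence by $1+|Z|/\beta$. The odd conditional moments of $\varepsilon_tJ_t$ vanish. The binomial formula and induction on $t$ give, for all even $s$,

$$\mathbb EY_t^s\le\mathbb E\Big(\sum_{i<t}\varepsilon_i(1+|Z_i|/\beta)\Big)^s,$$

where the $Z_i$ are independent of the signs. Doob's inequality, (3), and $\sqrt{rs}\le\sqrt{r\min\{r,s\}}+s$ prove the case $m=0$.

*Step 2: $m>0$.* Let $X^0$ be the chain with $m=0$, driven by the same $U_t$ as $X$. Put $K_t=G(X_t+m,U_t)-G(X_t,U_t)$. By Lemma 2(i),

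$$0\le K_t\le\lceil m\rceil,\qquad 0\le X_t-X_t^0\le\sum_{i<t}K_i .$$

If $m\ge1$, the last sum is at most $2rd$ for $t\le r$, and we are done.

Let $m<1$, and let $\bar\nu(z)$ be the mean of $\nu_z$. For $k\in I$ and $z\in[k,k+1]$,

$$|\bar\nu'(z)|=\Big|\sum_j(j-\bar\nu(z))(\ln w)'(j-z)\,\nu_z(j)\Big|\le2\beta\,\mathbb E|G(z,U_0)-k|\le2\beta(1+\mathbb E|\xi^0|)\le C(1+\beta).$$

So the conditional mean of $K_t\in\{0,1\}$ is at most $\min\{1,C(1+\beta)m\}\le Cd$. The martingale part of $\sum_{t<r}K_t$ has increments bounded by $1$. By Azuma's inequality, its $L^s$ norm is at most $C\min\{r,\sqrt{rs}\}$. Together with Step 1, this proves the bound.

For $W_t$, take $y=0$, let $I$ increase to $\mathbb Z$, and apply Fatou's lemma to the probabilities of paths of length $r$. $\square$

**Proposition 2.** *For all $r\in\mathbb N$ and $s\ge1$, there is $y\in[na,nb]$ such that*

$$\|X_r-y\|_s\ge c\min\{n(b-a),H(r,s)\}.$$

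**Proof.** If $n(b-a)<4$, take $y\in\mathbb Z+\frac12$, so that $|X_r-y|\ge\frac12$. Otherwise $M\ge n(b-a)/2\ge2$, and we take $y=A$. With $\beta$ and $I$ fixed, write $\Phi(r,s,m)=\|X_r-A\|_s$ and $H=H(r,s,m)$. The function $\Phi$ is nondecreasing in each variable. For $m$ this follows from Lemma 2(i), and for $r$ from that lemma and $X_1\ge X_0$.

*Step 1: $\Phi(1,1,0)\ge c\min\{M,\sigma\}$.* Since $w(1)\ge w(0)/2$, we have $\mathbb P(X_1>A)\ge\frac13$. This settles $\beta\ge1$. For $\beta<1$, let $h=\lfloor\min\{M/2,1/\beta\}\rfloor\ge1$. Summing $w(j+h)\ge e^{-1}w(j)$ over $0\le j<h$ gives $\mathbb P(X_1-A\ge h)\ge1/(1+e)$.

*Step 2: $\|W_r^+\|_s\ge cH$.* First, $\|W_r^+\|_s\ge rv\ge rd/9$. Next, $W_r\ge W_r^0$, the corresponding sum of copies of $\xi^0$. By symmetry, $\|W_r^+\|_s\ge\frac12\|W_r^0\|_s$, and $W_r^0$ has the law of $\sum_{t<r}\varepsilon_t|\xi_t^0|$. Jensen's inequality gives

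$$\|W_r^0\|_s\ge\max\Big\{\|\xi^0\|_s,\ \mathbb E|\xi^0|\,\Big\|\sum_{t<r}\varepsilon_t\Big\|_s\Big\}.$$

Now use Lemma 1(iii) and (3).

*Step 3: there is an absolute $K$ such that $\Phi\ge cH$ whenever $KH\le M$.* Realize the chain by setting $X_{t+1}=X_t+\xi_t$ if this point lies in $I$, and by drawing afresh from $P(X_t,\cdot)$ otherwise. Let

$$V=\max_{t<r}(X_t-A)+\max_{t<r}|\xi_t| .$$

If $V\le M$, no proposed point exceeds $B$. Then $X_{t+1}\ge X_t+\xi_t$ for all $t<r$, so $X_r-A\ge W_r^+$. Proposition 1 gives $\|V\|_{2s}+\|W_r\|_{2s}\le CH$. Therefore

$$\Phi\ge\|W_r^+\|_s-\|W_rV/M\|_s\ge cH-CH^2/M,$$

which proves the claim.

*Step 4: $\Phi\ge cM$ whenever $KH>M$.* If $KH(1,1,0)>M$, then $M<2K\sigma$, and Step 1 applies. Otherwise, increase the variables from $(1,1,0)$ to $(r,s,m)$. The function $H$ is continuous in $s$ and $m$, and at most doubles when $r$ increases by one. So some intermediate triple satisfies $M/(2K)\le H\le M/K$. Apply Step 3 to that triple and use the monotonicity of $\Phi$. $\square$

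The next proof starts with time-regularity and resolvent bounds of a familiar type for lazy operators; see [17,18].

**Proposition 3.** *Let $K^2=2N/D_q(0)$. For every $u:\mathbf I\to\mathbb C$ and $r\in\mathbb N$,*

$$\|u-\mathbf Pu\|\le3(1+K^2)\,\|u-\mathbf P^ru\| .$$

**Proof.** Put $D=D_q(0)<\frac12$, so that $K^2>4$. Since $P_i(k,k)\ge D$, we can write $P_i=D\,\mathrm{Id}+(1-D)Q_i$ with $Q_i$ stochastic. Thus $P_i^t$ is the mixture of the powers $Q_i^j$ under the binomial law $\pi_t=\mathrm{Bin}(t,1-D)$.

We have $\pi_t(j)/\pi_{t+1}(j)=(t+1-j)/((t+1)D)$. The $\chi^2$ divergence of $\pi_t$ from $\pi_{t+1}$ is therefore $(1-D)/((t+1)D)$, and it bounds the relative entropy. Additivity of relative entropy over the coordinates and Pinsker's inequality give

$$\|(\mathrm{Id}-\mathbf P)\mathbf P^t\|\le Kt^{-1/2},\qquad t\ge1. \tag{7}$$

Let $|\zeta|=1$, $\zeta\ne1$, and $g=(\zeta-\mathbf P)u$. Then $\|\zeta^tu-\mathbf P^tu\|\le t\|g\|$ and $(1-\zeta)\mathbf P^tu=(\mathrm{Id}-\mathbf P)\mathbf P^tu-\mathbf P^tg$. Hence

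$$\|u\|\le t\|g\|+\frac{Kt^{-1/2}\|u\|+\|g\|}{|1-\zeta|}.$$

Taking $t=\lceil4K^2|1-\zeta|^{-2}\rceil$ shows that $\zeta-\mathbf P$ is invertible, with

$$\|(\zeta-\mathbf P)^{-1}\|\le12K^2|1-\zeta|^{-2}. \tag{8}$$

By the partial fraction expansion of $(1-z)/(1-z^r)$, the matrix

$$\mathbf T=\frac1r\Big(\mathrm{Id}+\sum_{\zeta^r=1,\ \zeta\ne1}\zeta\,(\mathrm{Id}-\mathbf P)(\zeta-\mathbf P)^{-1}\Big)$$

satisfies $\mathbf T(\mathrm{Id}-\mathbf P^r)=\mathrm{Id}-\mathbf P$. Consequently, with $J=\lceil K^2r\rceil$,

$$\mathrm{Id}-\mathbf P=\Big(\sum_{j=0}^{J-1}(\mathrm{Id}-\mathbf P)\mathbf P^{jr}+\mathbf P^{Jr}\mathbf T\Big)(\mathrm{Id}-\mathbf P^r).$$

By (7), the sum over $j$ has norm at most $2+2K\sqrt{(J-1)/r}\le2+2K^2$. By (7), (8) and the identity $\sum_{\zeta^r=1,\,\zeta\ne1}|1-\zeta|^{-2}=(r^2-1)/12$,

$$\|\mathbf P^{Jr}\mathbf T\|\le\frac1r\Big(1+\frac K{\sqrt{Jr}}\,K^2r^2\Big)\le1+K^2.\qquad\square$$

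**Remark 1.** For the rest of this section, $q$ and $\beta$ are fixed. For $k\in I$, put $\rho(k)=\min\{k-A,B-k\}$ and

$$\mu(k)=\sum_j(j-k)P(k,j)=\mathbb E(\xi\mid k+\xi\in I).$$

The normalizing sum in $P(k,\cdot)$ lies in $[D_q(0),1]$. Hence, for $j,k\in I$,

$$w(j-k-m)\le P(k,j)\le C_*e^{-\beta|j-k|},\qquad|\mu(k)-v|\le C_*e^{-\beta\rho(k)/2}. \tag{9}$$

By Lemma 2(i), $\mu$ is nonincreasing. If $q<1$, then $v>0$. In that case we fix an integer $R_0=R_0(q,\beta)\ge1$ such that $\mu(k)\ge v/2$ whenever $\rho(k)\ge R_0$, and we assume $M\ge2R_0$.

The following proof uses a standard supermartingale method for hitting times; compare [19, Chapter 17].

**Proposition 4.** *Let $T=M^2$ if $q=1$, and $T=M$ if $q<1$. Copies of the chain started at $k<k'$ in $I$ can be coupled so that they agree from a time $\tau$ on, with $\mathbb E\tau\le C_*T$. If $k'=k+1$, then $\mathbb E\tau\le C_*\sqrt T$.*

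**Proof.** Let $p_0=\min\{\gamma(0),w(m),w(1-m)\}$. The measures $P(k,\cdot)-p_0\delta_{k+1}$ and $P(k',\cdot)-p_0\delta_{k'}$ are nonnegative and have equal mass. The first is stochastically smaller. Indeed, only the points $k+1\le j<k'$ need checking, and there Lemma 2 gives

$$F_{k+m}(j)-F_{k'+m}(j)\ge F_{j+m}(j)-F_{j+1+m}(j)\ge p_0 .$$

Move the pair to $(k+1,k')$ with probability $p_0$, and couple the two remaining measures monotonically. Repeat this at each step, and let the copies move together once they meet.

The gap $\Gamma_t$ between the copies is nonnegative. It is a supermartingale because $\mu$ is nonincreasing. While positive, it drops by exactly one with conditional probability at least $p_0$.

For $R\ge\Gamma_0$, let $\tau_R$ be the first time that $\Gamma_t=0$ or $\Gamma_t>R$. The function $\phi(z)=R^2-((R-z)^+)^2$ is concave and nondecreasing. For $1\le z\le R$ it satisfies

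$$\phi(z')\le\phi(z)+\phi'(z)(z'-z)-\mathbf 1_{\{z'=z-1\}} .$$

So $\phi(\Gamma_t)+p_0t$ is a supermartingale up to time $\tau_R$. Optional stopping gives

$$\mathbb E\tau_R\le2R\Gamma_0/p_0,\qquad\mathbb P(\Gamma_{\tau_R}>R)\le\Gamma_0/R. \tag{10}$$

With $R=M$, this yields $\mathbb E\tau\le2M^2/p_0$.

Suppose $q<1$. Then $\mu(j)\ge v/2$ for all $j\le B-R_0$, by monotonicity. For the remaining $j$, we have $P(j,B)\ge c_*$ and $|\mu(j)|\le C_*$. Thus, for a large $K=K(q,\beta)$, the function $V(j)=B-j+K\mathbf 1_{\{j\ne B\}}$ satisfies

$$PV(j)-V(j)=-\mu(j)-KP(j,B)\le-v/2,\qquad j\ne B .$$

The lower copy therefore reaches $B$ in expected time at most $2(M+K)/v$. By then the copies have met. This proves $\mathbb E\tau\le C_*T$ in both cases.

If $\Gamma_0=1$, then (10) and the strong Markov property give $\mathbb E\tau\le2R/p_0+C_*T/R$. Take $R=\sqrt T$. $\square$

**Proposition 5.** *Let $q<1$ and $\Delta u(k)=u(k+1)-u(k)$. For every $u:I\to\mathbb C$,*

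$$\|\Delta u\|\le C_*\|Pu-u\| .$$

**Proof.** It suffices to treat real $u$. Put $\epsilon=\|Pu-u\|$ and $\lambda=\|\Delta u\|$. After a change of sign, $\Delta u(k)=\lambda$ for some $k$. The function $V(j)=\lambda j-u(j)$ satisfies $0\le\Delta V\le2\lambda$. Summation by parts and the monotonicity of $\mu$ give

$$\sum_{j=A}^{B-1}\big(F_{k+m}(j)-F_{k+1+m}(j)\big)\Delta V(j)=\Delta(PV)(k)\le\lambda-(\lambda-2\epsilon)=2\epsilon .$$

By Lemma 2(ii), $\Delta V(j)\le2\epsilon/\gamma(j-k)$ for all $j$.

Choose $i\in I$ with $|i-k|\le R_0$ and $\rho(i)\ge R_0$. By (9), there is $R=R(q,\beta)$ such that $\sum_{|j-i|>R}|j-i|P(i,j)\le v/8$. Use the last bound on $\Delta V$ when $|j-i|\le R$, and $\Delta V\le2\lambda$ otherwise. This gives $|PV(i)-V(i)|\le C_*\epsilon+\lambda v/4$. Hence

$$\lambda v/2\le\lambda\mu(i)=(Pu-u)(i)+(PV-V)(i)\le(1+C_*)\epsilon+\lambda v/4 .\qquad\square$$

## 4. Approximation Results

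We begin with the exact order of the error. With $L$ as in (2), put

$$\delta(\ell)=N^{1/p}\min\{\ell,\ H(r,L)/n\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $q,\beta>0$, $1\le p\le\infty$, $N,r\in\mathbb N$, all boxes $\Omega$, and all $n\ge1/\ell_-$.*

(i) *For every $f\in C(\Omega,\mathbb C)$,*

$$\|S_n^rf-f\|\le C\,\omega(f,\delta(\ell_+))_p .$$

(ii) *Let $\omega$ be continuous, nondecreasing and subadditive on $[0,\infty)$, with $\omega(0)=0$. Then there is $f$ with $\omega(f,\cdot)_p\le\omega$ and*

$$\|S_n^rf-f\|\ge c\,\omega(\delta(\ell_-)).$$

*On a cube, the two bounds match.*

**Proof.** Put $h=\mathbf X_r/n-x$.

(i) Since $L\le p$ and $N^{1/L}\le eN^{1/p}$, Proposition 1 gives

$$\mathbb E|h|_p\le\mathbb E|h|_L\le N^{1/L}\max_i\|h_i\|_L\le C\delta(\ell_+).$$

Now apply (4) and (5).

(ii) For $s\ge1$, put $\Phi_i(s)=\min\{b_i-a_i,H(r,s)/n\}$. By Propositions 1 and 2, we can choose $x_i$ so that $\|h_i\|_s\ge c\Phi_i(s)$ and $\|h_i\|_{2s}\le C\Phi_i(s)$. The Paley–Zygmund inequality for $|h_i|^s$ gives

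$$\mathbb P\big(|h_i|\ge\tfrac c2\Phi_i(s)\big)\ge\tfrac14(c/C)^{2s}\ge e^{-\kappa s} \tag{11}$$

with an absolute $\kappa\ge1$. Take $s=\max\{1,L/\kappa\}$. Then $\Phi_i(s)\ge\Phi_i(L)/\kappa$ and $\kappa s\le\kappa+L$.

Let $\mathcal N$ count the coordinates for which the event in (11) occurs. These events are independent, so

$$\mathbb E\mathcal N\ge Ne^{-\kappa-L}\ge e^{-\kappa-1},\qquad\mathbb E\mathcal N^2\le\mathbb E\mathcal N+(\mathbb E\mathcal N)^2 .$$

By Paley–Zygmund again, $\mathcal N\ge\frac12Ne^{-\kappa-L}$ with probability at least $c$. On this event $\mathcal N^{1/p}\ge cN^{1/p}$, because $L\le p$, and therefore $|h|_p\ge c\delta(\ell_-)$.

The function $f(z)=\omega(|z-x|_p)$ has the required modulus and vanishes at $x$. By subadditivity, $S_n^r(f,x)=\mathbb E\,\omega(|h|_p)\ge c\,\omega(\delta(\ell_-))$. $\square$

Next come the counterparts of the estimates in [5] for smooth functions. We write $f_\alpha$ for the partial derivative of multi-index $\alpha$.

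**Theorem 2.** *Let $\theta=(rd+\sigma\sqrt r)/n$ and $\delta_\infty=H(r,\ln(eN))/n$.*

(i) *If $f\in C^1(\Omega,\mathbb C)$, then $\|S_n^rf-f\|\le C\theta\sum_{i=1}^N\|\partial_if\|$.*

(ii) *If $f\in C^2(\Omega,\mathbb C)$, then for every $x\in\Omega$,*

$$\Big|S_n^r(f,x)-\sum_{|\alpha|\le2}\frac{f_\alpha(x)}{\alpha!}S_n^r\big((\cdot-x)^\alpha,x\big)\Big|\le CN^2\theta^2\max_{|\alpha|=2}\omega(f_\alpha,\delta_\infty).$$

**Proof.** With $h$ as above, Proposition 1 gives $\|h_i\|_4\le C\theta$. Part (i) follows from $|f(x+h)-f(x)|\le\sum_i|h_i|\,\|\partial_if\|$.

By (4), the second-order Taylor remainder has absolute value at most

$$\tfrac12|h|_1^2\,(1+|h|_\infty/\delta_\infty)\max_{|\alpha|=2}\omega(f_\alpha,\delta_\infty).$$

We have $\||h|_1\|_4\le CN\theta$. With $s=2\ln(eN)$, we also have $\||h|_\infty\|_2\le N^{1/s}\max_i\|h_i\|_s\le C\delta_\infty$. The Cauchy–Schwarz inequality proves (ii). $\square$

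The bound $\|S_n^rf-f\|\le r\|S_nf-f\|$ used in [3,5] has a reverse form that is uniform in $r$.

**Theorem 3.** *For all $f\in C(\Omega,\mathbb C)$, $n\ge1/\ell_-$ and $r\in\mathbb N$,*

$$\|S_nf-f\|\le\frac{9N}{D_q(0)}\,\|S_n^rf-f\| .$$

**Proof.** Let $E_r=\|S_n^rf-f\|$ and $u(k)=f(k/n)$, so that $\|\mathbf P^ru-u\|\le E_r$. Write

$$S_nf-f=S_n(f-S_n^rf)+S_n^r(S_nf-f)+(S_n^rf-f).$$

The middle term is an average of values of $\mathbf Pu-u$. Proposition 3 gives $\|S_nf-f\|\le(5+6N/D_q(0))E_r$. Since $D_q(0)<\frac12$, the claim follows. $\square$

For the converse theorem, put $\operatorname{osc}f=\sup_{x,x'}|f(x)-f(x')|$ and

$$\Lambda_n=\begin{cases}1,&q\ne1,\ N=1,\\ \sqrt n,&q\ne1,\ N\ge2,\\ n,&q=1,\end{cases}\qquad\qquad T_n=\begin{cases}n,&q\ne1,\\ n^2,&q=1.\end{cases}$$

**Theorem 4.** *There is $n_0=n_0(q,\beta,\Omega)$ such that the following holds for all $n\ge n_0$ and $r\in\mathbb N$.*

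(i) *For every $f\in C(\Omega,\mathbb C)$,*

$$\omega\Big(f,\frac1n\Big)\le C_*\Big(1+\frac{\Lambda_n}r\Big)\|S_n^rf-f\|,\qquad \operatorname{osc}f\le C_*\Big(1+\frac{T_n}r\Big)\|S_n^rf-f\| .$$

(ii) *There is a nonconstant $f\in C(\Omega,\mathbb C)$ with*

$$\omega\Big(f,\frac1n\Big)\ge c_*\Big(1+\frac{\Lambda_n}r\Big)\|S_n^rf-f\| .$$

**Proof.** (i) Let $u$ and $E_r$ be as above. Let $\operatorname{Lip}u$ be the maximum of $|u(k)-u(k')|$ over nodes with $|k-k'|_1=1$. In each coordinate, chains driven by the same $U_t$ and started within distance $1$ stay within distance $1$. So (5) gives

$$\omega(f,1/n)\le2E_r+N\operatorname{Lip}u,\qquad\operatorname{osc}f\le2E_r+\operatorname{osc}u. \tag{12}$$

Suppose the nodes $k,k'$ differ in only one coordinate. Couple that coordinate as in Proposition 4, and let the other coordinates of the two chains coincide. In the identity

$$u=\sum_{j<J}\mathbf P^{jr}(u-\mathbf P^ru)+\mathbf P^{Jr}u,$$

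subtract the values at $k$ and $k'$ and let $J\to\infty$. This gives

$$|u(k)-u(k')|\le2E_r\sum_{j\ge0}\mathbb P(\tau>jr)\le2E_r\Big(1+\frac{\mathbb E\tau}r\Big).$$

Hence $\operatorname{osc}u\le C_*(1+T_n/r)E_r$ and $\operatorname{Lip}u\le C_*(1+\sqrt{T_n}/r)E_r$. If $N=1$ and $q\ne1$, Propositions 5 and 3 give the better bound

$$\operatorname{Lip}u\le C_*\|Pu-u\|\le C_*E_r .$$

Inserting these bounds in (12) proves (i).

(ii) For $f(x)=\sin(\pi nx_1)$ we have $S_n^rf=0$ and $\|f\|\le\omega(f,1/n)$. This settles the case $r\ge\Lambda_n$, and in particular the case $N=1$, $q\ne1$.

In the other cases, it suffices to find $u$ on $\mathbf I$ with

$$\operatorname{Lip}u\ge1,\qquad\|\mathbf Pu-u\|\le C_*/\Lambda_n. \tag{13}$$

Indeed, let $f(x)=\sum_ku(k)\prod_iP_i(nx_i,k_i)$. Its samples are $\mathbf Pu$, so $\omega(f,1/n)\ge\frac12$ for large $n$. Moreover, $S_n^rf-f$ is an average of values of $\mathbf P^ru-u$, so its norm is at most $C_*r/\Lambda_n$.

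For smooth $u$ on $\mathbb R^N$, Taylor's formula and (9) give

$$\Big|\mathbf Pu(k)-u(k)-\sum_i\mu_i(k_i)\,\partial_iu(k)\Big|\le C_*\max_{i,j}\|\partial_i\partial_ju\|. \tag{14}$$

If $q=1$, take $u(y)=M\cos(\pi(y_1-A)/M)$, where $A,M$ refer to the first coordinate. Then $\operatorname{Lip}u\ge2$, the second derivatives are $O(1/n)$, and $|\partial_1u(k)|\le\pi^2\rho(k_1)/M$. Since $v=0$, (9) and (14) give (13).

If $q\ne1$ and $N\ge2$, let $z$ be a node nearest to the center of $n\Omega$. Fix a smooth $\chi$ supported in $[-\ell_-/8,\ell_-/8]$ and equal to $1$ near $0$. Set

$$u(y)=t\,\chi\Big(\frac t{\sqrt n}\Big)\chi\Big(\frac{y_1-z_1}n\Big),\qquad t=(y_1-z_1)-(y_2-z_2).$$

For large $n$, the increment of $u$ at $z$ in the first coordinate equals $1$. The first derivatives of $u$ are bounded uniformly in $n$. Both $(\partial_1+\partial_2)u$ and all second derivatives are $O(n^{-1/2})$. On the support of $u$, the first two coordinates are at distance at least $c_*n$ from the ends of their intervals. By (9), $\mu_1$ and $\mu_2$ both equal $v+O(e^{-c_*n})$ there. Again (14) gives (13). $\square$

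**Corollary 1.** *Fix $q$, $\beta$ and $\Omega$, and let $n\ge n_0$.*

(i) *If $N=1$ and $q\ne1$, then for all continuous $f$ and all $r$,*

$$c_*\,\omega(f,r/n)\le\max_{1\le j\le r}\|S_n^jf-f\|\le C_*\,\omega(f,r/n).$$

(ii) *If $q\ne1$ and $f$ is nonconstant and Lipschitz, then $\|S_n^rf-f\|$ lies between two positive multiples of $\min\{1,r/n\}$, uniformly in $n$ and $r$.*

(iii) *For nonconstant continuous $f$, we have $\|S_n^{r_n}f-f\|\to0$ if and only if $r_n=o(T_n)$.*

**Proof.** All upper bounds follow from Theorem 1(i): we have $\delta(\ell_+)\le C_*\min\{1,r/n\}$, and $\delta(\ell_+)\le C_*\sqrt r/n$ when $q=1$. The lower bounds needed in (ii) and (iii) follow from the oscillation estimate in Theorem 4.

For (i), denote the maximum by $E$. Let $u$ be the samples of $f$ and $g=\frac1r\sum_{j=0}^{r-1}P^ju$. Then $\|g-u\|\le E$ and $\|Pg-g\|\le E/r$. Proposition 5 gives $|u(k)-u(k')|\le C_*E$ whenever $|k-k'|\le r+2$. Every point of $\Omega$ is within $1/n$ of a sampling point, and $\omega(f,1/n)\le C_*E$ by Theorem 4. Hence $\omega(f,r/n)\le C_*E$. $\square$

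## 5. Conclusions and Discussion

The error of $S_n^r$ has three sources: the drift $rd$ caused by the deformation, the diffusion $\sigma\sqrt{r\min\{r,L\}}$, and the tail $L/\beta$ of the activation. On cubes, Theorem 1 shows that these account for the whole worst-case error, so only its absolute constants can be improved. In particular, $q=1$ is always an optimal choice of $q$ up to such constants. It allows $o(n^2)$ iterations, whereas any other fixed $q$ allows only $o(n)$.

We have not sought the best numerical constants, and we do not claim that the factor $N$ in Theorem 3 is optimal. The constants in Theorem 4 depend on $q$, $\beta$ and the box. The transition between its cases as $q\to1$ is not treated here.

## Abbreviations

| Symbol | Description |
|---|---|
| $\psi_q$, $D_q$, $w$ | Activation, density, and undeformed density |
| $S_n^r$ | The $r$-th iterate of the MNN operator |
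| $P$, $\mathbf P$ | Transition kernels in one coordinate and on the box |
| $v$, $\mu$ | Mean step on $\mathbb Z$ and on the finite grid |
| $H$, $\delta$ | Displacement scale and error scale |
| $\Lambda_n$, $T_n$ | Orders in the converse inequalities |
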